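# Interval Certifications for Typical Inputs: The Price of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sound interval certification for an input $\mathbf x$ of a multilayered perceptron (MLP) is an axis-aligned box that contains $\mathbf x$ and on which the prediction is constant. Optimal sound intervals are intractable, whereas the largest sound $\ell_\infty$-sphere centered at $\mathbf x$ is found by bisection. We ask how much centering loses on *most* inputs of an *arbitrary* network. At a single input the loss is unbounded. We prove that, for every MLP on $[0,1]^d$, the sphere is within a factor $\lambda$ of the optimal minimum edge length on at least a fraction $\left(\frac{\lambda-1}{\lambda+1}\right)^{2d}\ge 1-4d/\lambda$ of every class. The bound is independent of the size of the network, its weights and the numerical precision. A similar bound holds around every input under Gaussian noise. The diameter and the perimeter also admit bounds in terms of $d$ alone, but the volume does not: at precision $\delta$, centering costs a factor $\Theta(d\log(1/\delta))$ in the geometric mean of the edges. Finally, no efficient method does much better than the sphere. To succeed on half of the inputs with $q$ verifier calls, an algorithm must accept a ratio $\Omega(d/\log q)$. Even with the weights and an NP oracle, the ratio $d^{1-\varepsilon}$ is out of reach unless the polynomial hierarchy collapses.

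## 1 Introduction

Neural classifiers are used in settings where errors are costly, and a small change of their input can alter their decision [15]. A *robustness certification* is a region around the input in which this provably does not happen. The regions in use are mostly intervals, i.e., axis-aligned boxes.

Three families of intervals have been studied. Wong and Kolter [17] certify *uniform* intervals, the $\ell_\infty$-spheres centered at the input. Liu et al. [11] certify *symmetric* intervals, which are centered but have unequal edges. Li et al. [10] and Kabaha and Drachsler-Cohen [4] allow *general* intervals, which need only contain the input. Exact verification of even one interval is coNP-complete [6, 13].

Papamichail, Varsos, Flouris and Marques-Silva [12] organize the general intervals into a lattice and study four objectives on it: minimum edge length, perimeter, volume and diameter. They give an intractability result for sound maximization. They also show that the best uniform interval takes only logarithmically many verifier calls. In their experiments, general intervals cost thousands of calls and improve the minimum edge length by a factor of about two.

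This work asks whether *any* network can make centering very costly on *most* of its inputs. One input suffices to make it infinitely costly, since at a corner of a decision surface the only centered sound interval is a point. A deep network can have exponentially many such corners, at widely different scales. It is therefore not clear that a bound independent of the network exists.

We call the ratio between the best general and the best symmetric interval the *price of symmetry*. Tbl. 1 gives its typical value for the four objectives. For the minimum edge length, the best symmetric interval is a sphere. Our main result (Th. 1) therefore turns the bisection of [12] into an $O(d)$-approximation on most inputs of every network. Th. 5 and 6 show that this ratio is nearly the best possible for any efficient algorithm. To our knowledge, these are the first approximation guarantees for sound maximization that hold for all networks and depend only on the dimension.

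| Objective | Worst input | Half of the inputs of the worst class | Theory |
|---|---|---|---|
| Min. edge length $\alpha$ | $\infty$ | $\Theta(d)$ | Th. 1, 4(a) |
| Diameter $\mathcal A$ | $\infty$ | $\Theta(d)$ | Th. 3(a), 4(b) |
| Perimeter $\pi$ | $\infty$ | $\Omega(d)$, $O(d\log d)$ | Th. 3(b), 4(b) |
| Volume, as $v^{1/d}$ | $\infty$ | $\Theta(d\log(1/\delta))$ | Th. 3(c), 4(c) |

*Table 1. The price of symmetry over all MLPs with $d$ inputs. In the last row, inputs whose optimum is at most $\delta$ are not counted as failures, and $2^{-2^d}\le\delta\le(2000d)^{-2}$.*

The closest mathematical work is a covering lemma of Hagelstein and Parissis [3, Lem. 3.3], a multiscale relative of Kneser's lemma on parallel sets [7]. Its proof shows that dilating each cube of a family by $1+t$ multiplies the volume of the union by at most $(1+t)^d$. We borrow from it the idea of ordering the cubes by size and applying a separate homothety to each. The lemma places most points deep inside *some* cube of the family. We need most points to be deep relative to the *largest* cube that contains them. Applying the lemma one scale at a time loses a factor equal to the number of scales. We remove this loss for the minimum edge length, and we show that for the volume it is unavoidable.

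Our treatment of non-cubical intervals proceeds one coordinate at a time, as in the estimates for iterated maximal operators in [2]. A radius of order $1/d$ also appears in randomized smoothing with uniform noise [8, 9]. Those results concern a modified classifier, and they do not compare the certificate with an off-center optimum.

**Outline.** Sec. 2 fixes the notation. Sec. 3 treats the minimum edge length, and Sec. 4 the other objectives. Sec. 5 gives lower bounds for arbitrary algorithms, and Sec. 6 lists what remains open. All proofs are in App. A.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $\mathbb F=[0,1]^d$. The symbol $\|\cdot\|$ denotes the $\ell_\infty$-norm, and $|\cdot|$ denotes the volume of a set or the length of a segment. Unless written as $\ln$, logarithms are binary.

**Multilayered Perceptrons.** An MLP is a feedforward ReLU network. Its classifier $\kappa$ maps $\mathbf x\in\mathbb F$ to the index of the largest score, with ties broken towards the smaller index. The *decision surfaces* $\mathcal D=\kappa^{-1}(c)$ partition $\mathbb F$. MLPs can compute maxima, minima and absolute values. If an MLP computes $f$, then the scores $(1,\mathrm{relu}(1+f))$ give a two-class MLP whose second class is $\{f>0\}$. All our examples have this form.

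**Intervals & Objectives.** An *interval* is a product $I=\prod_i[\ell_i,u_i]\subseteq\mathbb F$, where $\ell_i=u_i$ is allowed. It is *sound* if $\kappa$ is constant on it. A sound interval that contains $\mathbf x$ is a *certification* of $\mathbf x$. It is *symmetric* if $\mathbf x$ is its center.

An *objective* $\omega$ is a non-decreasing semialgebraic function of the edge lengths that is homogeneous of degree one and satisfies $\omega(\mathbb F)=1$. Following [12], let $\alpha$, $\mathcal A$, $\pi$ and $v$ be the minimum, maximum, sum and product of the edge lengths. Then $\alpha$, $\mathcal A$, $\pi/d$ and $g=v^{1/d}$ are objectives.

**Definition 1 (Price of Symmetry).** Let $\omega_{\rm gen}(\mathbf x)$ be the supremum of $\omega$ over all certifications of $\mathbf x$. Let $\omega_{\rm sym}(\mathbf x)$ be the supremum over the symmetric ones. For $\lambda>1$, the set of inputs whose price of symmetry exceeds $\lambda$ is
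$$\mathcal E^\omega_\lambda=\{\mathbf x\in\mathbb F:\ \omega_{\rm gen}(\mathbf x)>\lambda\,\omega_{\rm sym}(\mathbf x)\}.$$
A certification $I$ of $\mathbf x$ is *$\lambda$-optimal* if $\alpha(I)\ge\alpha_{\rm gen}(\mathbf x)/\lambda$.

These sets are semialgebraic, and hence measurable. Rescaling $\omega$ does not change them.

**Verification Oracles.** We use exact versions of the two oracles of [12], for the class $c=\kappa(\mathbf x)$. Given an interval $I$, the *soundness oracle* returns a point of $I$ that is not in class $c$. The *completeness oracle* returns a point of class $c$ that is not in $I$. Each oracle reports if there is no such point.

## 3 Minimum Edge Length on Typical Inputs

### 3.1 Transporting Inputs to Good Inputs

We bound $\mathcal E^\alpha_\lambda$ by mapping a whole decision surface injectively into the complement of this set, with little loss of volume.

**Lemma 1 (Transport).** Let $\mathcal D$ be a decision surface, let $0<\theta<1$, and let $\lambda'>\frac{1+\theta}{1-\theta}$. There are a countable measurable partition $\mathcal D=P_0\cup P_1\cup\cdots$ and points $\mathbf z_1,\mathbf z_2,\ldots\in\mathcal D$ such that the map
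$$T(\mathbf x)=\mathbf x\ \text{ on }P_0,\qquad T(\mathbf x)=\mathbf z_j+\theta^2(\mathbf x-\mathbf z_j)\ \text{ on }P_j\quad(j\ge1)$$
is injective and takes values in $\mathcal D\setminus\mathcal E^\alpha_{\lambda'}$.

A first attempt would move $\mathbf x$ towards the center of the largest sound cube that contains it. The image may then fall just inside a much larger cube, and so have a high price itself. We instead let $\mathbf x$ choose the largest cube whose $1/\theta$-dilate contains it. A much larger cube that contains the image would then have been chosen first.

### 3.2 Uniform & Smoothed Inputs

**Theorem 1.** For every MLP, every decision surface $\mathcal D$ and every $\lambda>1$,
$$|\mathcal D\setminus\mathcal E^\alpha_\lambda|\ \ge\ \left(\frac{\lambda-1}{\lambda+1}\right)^{2d}|\mathcal D|\ \ge\ \left(1-\frac{4d}{\lambda}\right)|\mathcal D|.$$

The bound holds in each class separately, however small its volume. Since real data are not uniformly distributed, we also give a version in the style of smoothed analysis [14]. Here an adversary chooses both the network and the input, and the input is then perturbed.

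**Theorem 2.** Let $\mathbf x^0\in\mathbb F$ and $0<\sigma\le1$. Let $\mathbf x$ be Gaussian with mean $\mathbf x^0$ and covariance $\sigma^2\,\mathrm{Id}$, conditioned on $\mathbf x\in\mathbb F$. For every MLP and every $\lambda>1$,
$$\Pr[\mathbf x\in\mathcal E^\alpha_\lambda]\le\frac{10\,d}{\sigma\lambda}.$$

By averaging over $\mathbf x^0$, Th. 2 applies to any data distribution perturbed in this way. The classifier itself is not smoothed.

Bisection on the radius, the $\mathbb B$-TDS algorithm of [12], finds a sound sphere $B$ with $\alpha(B)\ge\alpha_{\rm sym}(\mathbf x)-\delta$ in $\lceil\log(1/\delta)\rceil$ oracle calls. This gives the following.

**Corollary 1.** For every MLP and $0<\eta<1$, bisection returns a certification $B$ with
$$\alpha(B)\ge\frac{\eta}{4d}\,\alpha_{\rm gen}(\mathbf x)-\delta$$
on at least a $1-\eta$ fraction of each class. In the model of Th. 2, the same holds with probability at least $1-\eta$ and with the factor $\eta\sigma/(10d)$.

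Every certification that contains $B$ inherits this guarantee.

## 4 Diameter, Perimeter & Volume

### 4.1 Upper Bounds via Chords

For the other objectives the optimal intervals have different shapes, so Lem. 1 does not apply. We shrink them one coordinate at a time instead.

A *chord* of $\mathcal D$ in direction $i$ is a connected component of the intersection of $\mathcal D$ with a line parallel to the $i$-th axis. Fix $0<t<1$. Let $I^{(i)}$ be the interval obtained from $I$ by shrinking its first $i$ edges about their midpoints by the factor $1-t$.

**Lemma 2.** Let $\mathcal I$ be a semialgebraic family of intervals contained in $\mathcal D$, and put $U^i=\bigcup_{I\in\mathcal I}I^{(i)}$.

1. Every chord $K$ in direction $i$ satisfies $|K\cap(U^{i-1}\setminus U^i)|\le t|K|$.
2. If $I\in\mathcal I$ and $\mathbf x\in I^{(d)}$, then $\omega_{\rm sym}(\mathbf x)\ge t\,\omega(I)$ for every objective $\omega$.

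**Theorem 3.** For every MLP, every decision surface $\mathcal D$ and every $\lambda>1$, the following hold.

(a) $|\mathcal D\cap\mathcal E^{\mathcal A}_\lambda|\le\frac d\lambda|\mathcal D|$.

(b) $|\mathcal D\cap\mathcal E^{\pi}_\lambda|\le\frac{4d\log(8d)}\lambda|\mathcal D|$.

(c) For every objective $\omega$ and every $0<\delta<1$,
$$\big|\{\mathbf x\in\mathcal D\cap\mathcal E^\omega_\lambda:\ \omega_{\rm gen}(\mathbf x)>\delta\}\big|\le\frac{2d\lceil\log(1/\delta)\rceil}{\lambda}|\mathcal D|.$$

### 4.2 On the Tightness of the Bounds

**Theorem 4.**

(a) For a constant classifier and every $\lambda>1$, we have $|\mathbb F\setminus\mathcal E^\alpha_\lambda|=(1-1/\lambda)^d$.

(b) For every $d$ and $\lambda>1$, some MLP has a decision surface $\mathcal D$ of positive volume with
$$|\mathcal D\cap\mathcal E^{\mathcal A}_\lambda\cap\mathcal E^\pi_\lambda|\ge\big(1-e^{-d/(6\lambda)}\big)|\mathcal D|.$$

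(c) There is an absolute constant $c_0>0$ with the following property. For $d\ge2$ and $0<\delta\le(2000d)^{-2}$, some MLP of size $\mathsf{poly}(d,\log(1/\delta))$ has a decision surface of positive volume, on at least three quarters of which
$$g_{\rm gen}>\delta\qquad\text{and}\qquad g_{\rm gen}\ge\big(c_0\,d\log(1/\delta)\big)^{1-1/d}\,g_{\rm sym}.$$

By part (c), the typical price of symmetry for the volume is unbounded already in the plane. If $\log(1/\delta)\le2^d$, then $(d\log(1/\delta))^{1/d}\le3$, so part (c) matches Th. 3(c) up to an absolute constant.

The example for part (c) is a comb whose teeth split repeatedly near the boundary of the class. A general interval can end at the input and avoid the finer teeth beyond it. A symmetric interval has to extend towards them.

## 5 Optimization over Typical Inputs

Th. 4 limits only centered intervals. We now show that, for the minimum edge length, no efficient algorithm does much better than the sphere.

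Both lower bounds use one family of networks. Let $N=2^b$, and let $\gamma\le1/4$ be a power of two. For $\mathbf m\in\{0,\dots,N-1\}^d$, the *speck* $S_{\mathbf m}$ is the open cube with center $(\mathbf m+\frac12\mathbf 1)/N$ and radius $\gamma/N$.

**Lemma 3.** Let $\Phi$ be a Boolean circuit on the binary digits of $\mathbf m$. In time $\mathsf{poly}(d,b,\log(1/\gamma),|\Phi|)$ one can construct a two-class MLP whose second class is $\bigcup_{\Phi(\mathbf m)=1}S_{\mathbf m}$.

### 5.1 The Number of Oracle Calls

Consider an algorithm that receives $\mathbf x$ and learns about $\kappa$ only through the two oracles. It may be adaptive and randomized, and it may query intervals that do not contain $\mathbf x$.

**Theorem 5.** Let $\lambda\ge2$ be an integer. For every algorithm that makes at most $q$ calls, there are an MLP of size $\mathsf{poly}(d,\log\lambda)$ and correct oracles for it such that, for uniform $\mathbf x\in\mathbb F$,
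$$\Pr[\text{the output is a $\lambda$-optimal certification of }\mathbf x]\le(q+2)\left(1-\frac1\lambda\right)^d.$$

Success on half of the inputs therefore requires $\lambda\ge d/\ln(2q+4)$. In particular, polynomially many calls improve the ratio of Cor. 1 by at most a factor $O(\log d)$.

For smaller ratios, the success rate is determined up to a constant in the exponent. By Th. 1, the sphere attains the ratio $\lambda\ge2$ on a fraction at least $e^{-5d/\lambda}$ of the inputs. By Th. 5, no algorithm with $q+2\le e^{d/(2\lambda)}$ can guarantee more than $e^{-d/(2\lambda)}$.

### 5.2 On the Intractability of Typical Inputs

The barrier remains if the algorithm reads the weights and may ask arbitrary NP questions. It accesses $\mathbf x$ through its binary digits.

**Theorem 6.** Fix $0<\varepsilon<1$. Suppose that there is a randomized polynomial-time algorithm with an NP oracle that has the following property. For every MLP of encoding size $s$ and uniform $\mathbf x\in\mathbb F$, it returns a $d^{1-\varepsilon}$-optimal certification with probability at least $1/\mathsf{poly}(s)$. Then $\Sigma_2^p=\mathbf{RP}^{\mathbf{NP}}$, and the polynomial hierarchy collapses.

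## 6 Conclusions & Future Work

On most inputs of every MLP, the sphere is within $O(d)$ of the optimal minimum edge length (Th. 1, 2). Neither polynomially many oracle calls nor access to the weights improves the exponent of $d$ (Th. 5, 6). Among the four objectives of [12], the volume is the only one whose typical price of symmetry cannot be bounded by a function of the dimension (Th. 3, 4).

Three gaps remain. The best constant in place of the $4$ in Th. 1 lies between $1$ and $4$. The bounds for the perimeter differ by a factor $\log d$. We also do not know whether polynomially many calls can guarantee a ratio $o(d)$ on most inputs. Our lower bounds use specially constructed networks, and trained networks may behave better.

## References

1. Bartlett, P.L., Maiorov, V., Meir, R.: Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation 10 (1998)
2. Hagelstein, P., Parissis, I.: Solyanik estimates in harmonic analysis. arXiv:1310.3771 (2013)
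3. Hagelstein, P., Parissis, I.: Weighted Solyanik estimates for the Hardy–Littlewood maximal operator and embedding of $A_\infty$ into $A_p$. arXiv:1405.6631 (2014)
4. Kabaha, A., Drachsler-Cohen, D.: Maximal robust neural network specifications via oracle-guided numerical optimization. VMCAI (2023)
5. Karp, R.M., Lipton, R.J.: Some connections between nonuniform and uniform complexity classes. STOC (1980)
6. Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: an efficient SMT solver for verifying deep neural networks. CAV (2017)
7. Kneser, M.: Über den Rand von Parallelkörpern. Math. Nachr. 5 (1951)
8. Kumar, A., Levine, A., Goldstein, T., Feizi, S.: Curse of dimensionality on randomized smoothing for certifiable robustness. ICML (2020)
9. Lee, G.-H., Yuan, Y., Chang, S., Jaakkola, T.S.: Tight certificates of adversarial robustness for randomly smoothed classifiers. NeurIPS (2019)
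10. Li, C., Ji, S., et al.: Towards certifying the asymmetric robustness for neural networks: quantification and applications. IEEE Trans. Dependable Secure Comput. 19 (2022)
11. Liu, C., Tomioka, R., Cevher, V.: On certifying non-uniform bounds against adversarial attacks. ICML (2019)
12. Papamichail, M., Varsos, K., Flouris, G., Marques-Silva, J.: Interval certifications for multilayered perceptrons via lattice traversal. arXiv:2607.08773 (2026)
13. Sälzer, M., Lange, M.: Reachability is NP-complete even for the simplest neural networks. arXiv:2108.13179 (2021)
14. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms. J. ACM 51 (2004)
15. Szegedy, C., et al.: Intriguing properties of neural networks. ICLR (2014)
16. Telgarsky, M.: Benefits of depth in neural networks. COLT (2016)
17. Wong, E., Kolter, J.Z.: Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML (2018)

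## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** For $\mathbf z\in\mathbb R^d$, let $\rho(\mathbf z)$ be the $\ell_\infty$-distance from $\mathbf z$ to $\mathbb R^d\setminus\mathcal D$. This function is $1$-Lipschitz and vanishes outside $\mathcal D$. On $\mathcal D$ we have $\alpha_{\rm sym}=2\rho$.

Choose $\epsilon>0$ so small that $\beta=\frac{1-\epsilon}{1+\epsilon}$ satisfies
$$\beta>\theta,\qquad\frac{1+\theta}{\beta-\theta}\le\lambda'.$$

*The centers.* For each $n\ge1$, choose a finite $\epsilon2^{-n}$-net inside the compact set $\{2^{-n}\le\rho\le2^{1-n}\}$. Only finitely many net points have $\rho$ above any given positive number. We can therefore list all of them as $\mathbf z_1,\mathbf z_2,\dots$ in order of non-increasing $\rho$. Put $R_j=\rho(\mathbf z_j)/\beta$.

Let $\mathbf y\in\mathcal D$ have a certification with minimum edge length $a>0$. This certification contains a cube of edge $a$ that contains $\mathbf y$. The center $\mathbf z$ of the cube satisfies $\rho(\mathbf z)\ge a/2\ge\|\mathbf y-\mathbf z\|$. Some net point satisfies $\|\mathbf z-\mathbf z_i\|\le\epsilon\rho(\mathbf z)$. Then $\rho(\mathbf z_i)\ge(1-\epsilon)\rho(\mathbf z)$, and so $R_i\ge(1+\epsilon)\rho(\mathbf z)$. Hence $R_i\ge\|\mathbf y-\mathbf z_i\|$ and $R_i\ge a/2$. With the convention $\max\emptyset=0$, this proves
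$$\alpha_{\rm gen}(\mathbf y)\le2\max\{R_i:\ \|\mathbf y-\mathbf z_i\|\le R_i\}.\tag{1}$$

*The partition.* Put $\mathbf x\in\mathcal D$ into $P_j$ if $j$ is the first index with $\|\mathbf x-\mathbf z_j\|\le R_j/\theta$. Put it into $P_0$ if there is no such index. By (1), $\alpha_{\rm gen}=0$ on $P_0$. Thus $\rho=0$ on $P_0$, and $P_0$ is disjoint from $\mathcal E^\alpha_{\lambda'}$.

*The images are good.* Let $\mathbf x\in P_j$ with $j\ge1$, and let $\mathbf y=T(\mathbf x)$. Then
$$\|\mathbf y-\mathbf z_j\|\le\theta R_j,\qquad\|\mathbf x-\mathbf y\|\le(1/\theta-\theta)R_j.\tag{2}$$
The first inequality gives $\rho(\mathbf y)\ge(\beta-\theta)R_j>0$. In particular, $\mathbf y\in\mathcal D\setminus P_0$.

Consider an index $i$ with $\|\mathbf y-\mathbf z_i\|\le R_i$. If $i\ge j$, then $R_i\le R_j$. If $i<j$, the minimality of $j$ and (2) give
$$R_i/\theta<\|\mathbf x-\mathbf z_i\|\le(1/\theta-\theta)R_j+R_i,$$
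which rearranges to $R_i<(1+\theta)R_j$. By (1),
$$\alpha_{\rm gen}(\mathbf y)\le2(1+\theta)R_j\le\frac{1+\theta}{\beta-\theta}\cdot2\rho(\mathbf y)\le\lambda'\alpha_{\rm sym}(\mathbf y).$$

*Injectivity.* The map is injective on each part. No point outside $P_0$ is mapped into $P_0$. Suppose that $T(\mathbf x')=T(\mathbf x)=\mathbf y$, where $\mathbf x'\in P_i$, $\mathbf x\in P_j$ and $1\le i<j$. By (2) and $R_j\le R_i$,
$$\|\mathbf x-\mathbf z_i\|\le\|\mathbf x-\mathbf y\|+\|\mathbf y-\mathbf z_i\|\le(1/\theta-\theta)R_j+\theta R_i\le R_i/\theta.$$
This contradicts the minimality of $j$. $\square$

**Proof of Theorem 1.** Put $\theta=\frac{\lambda-1}{\lambda+1}$, so that $\frac{1+\theta}{1-\theta}=\lambda$. Apply Lem. 1 with any $\lambda'>\lambda$. The sets $T(P_j)$ are disjoint, and so
$$|\mathcal D\setminus\mathcal E^\alpha_{\lambda'}|\ge\sum_{j\ge0}|T(P_j)|\ge\theta^{2d}|\mathcal D|.$$
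As $\lambda'$ decreases to $\lambda$, the sets $\mathcal E^\alpha_{\lambda'}$ increase to $\mathcal E^\alpha_\lambda$. This proves the first inequality. The second follows from Bernoulli's inequality, because $1-\theta^2=4\lambda/(\lambda+1)^2\le4/\lambda$. $\square$

**Proof of Theorem 2.** We may assume that $\lambda\ge4/\sigma$, since otherwise the bound exceeds $1$. Take $\theta$ and $\lambda'$ as in the previous proof, and put $t=1-\theta^2\le4/\lambda\le\sigma$.

The maps of Lem. 1 for the different classes combine into one injection $T:\mathbb F\to\mathbb F\setminus\mathcal E^\alpha_{\lambda'}$. All centers lie in $\mathbb F$, so $\|T(\mathbf x)-\mathbf x\|\le t$. The density $p$ of $\mathbf x$ therefore satisfies
$$\ln\frac{p(T(\mathbf x))}{p(\mathbf x)}\ge-\frac{t\,\|\mathbf x-\mathbf x^0\|_1}{\sigma^2}-\frac{t^2d}{2\sigma^2}.$$

Given the sign of $x_i-x^0_i$, its absolute value is a half-normal variable of scale $\sigma$, truncated from above. Hence $\mathbb E|x_i-x^0_i|\le\sigma$. The right-hand side above thus has mean at least $-3td/(2\sigma)\ge-6d/(\sigma\lambda)$.

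We change variables on each part and apply Jensen's inequality:
$$\Pr[\mathbf x\notin\mathcal E^\alpha_{\lambda'}]\ge\theta^{2d}\,\mathbb E\,\frac{p(T(\mathbf x))}{p(\mathbf x)}\ge\theta^{2d}e^{-6d/(\sigma\lambda)}\ge1-\frac{4d}\lambda-\frac{6d}{\sigma\lambda}.$$
It remains to let $\lambda'$ decrease to $\lambda$ and to use $\sigma\le1$. $\square$

### A.2 Proofs of Section 4

**Proof of Lemma 2.** (1) If $I^{(i-1)}$ meets $K$, it does so in a closed segment $J$. Then $I^{(i)}$ meets $K$ in the concentric segment $J'$ of length $(1-t)|J|$. Segments of length zero are unchanged, so we discard them. It suffices to prove that $|\bigcup J'|\ge(1-t)|\bigcup J|$.

The union of the remaining segments differs from the union of their interiors by a countable set, and the interiors have a countable subcover. We may therefore assume that the family is finite. We now argue as in [3].

List the segments by non-increasing length. Map each point of their union by the homothety of ratio $1-t$ about the midpoint of the first segment that contains it. Suppose that two points assigned to $J_k$ and $J_l$, with $k<l$, have the same image. Then the second point lies within distance
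$$t|J_l|/2+(1-t)|J_k|/2\le|J_k|/2$$
of the midpoint of $J_k$. It belongs to $J_k$, a contradiction. So the map is injective, it multiplies length by $1-t$, and its image lies in $\bigcup J'$.

(2) The interval centered at $\mathbf x$ whose edges are $t$ times those of $I$ is contained in $I$. $\square$

**Proof of Theorem 3.** (a) The value $\mathcal A_{\rm gen}(\mathbf x)$ is the largest length of the $d$ chords through $\mathbf x$. Suppose that $\mathbf x$ is at distance at least $|K|/(2\lambda)$ from both ends of each such chord $K$. Then $\mathcal A_{\rm sym}(\mathbf x)\ge\mathcal A_{\rm gen}(\mathbf x)/\lambda$. By Fubini's theorem, each direction violates the condition on a set of volume at most $|\mathcal D|/\lambda$.

(b) We may assume that $t=4/\lambda<1$. For $a\in\{2^k:k\in\mathbb Z\}$, put
$$X_a=\{\mathbf x\in\mathcal D:\ 2a<\pi_{\rm gen}(\mathbf x)\le4a\}.$$
Let $\mathcal I_a$ consist of the intervals $I\subseteq\mathcal D$ with $\pi(I)>a$ in which every edge has length $0$ or at least $a/d$. Let $U^i_a$ be the corresponding sets of Lem. 2.

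We have $X_a\subseteq U^0_a$. Indeed, take a certification of $\mathbf x\in X_a$ with perimeter above $2a$. Collapse each edge shorter than $a/d$ to the corresponding coordinate of $\mathbf x$. This removes at most $a$ from the perimeter.

If $\mathbf x\in X_a\cap U^d_a$, then Lem. 2(2) gives $\pi_{\rm sym}(\mathbf x)\ge ta\ge\pi_{\rm gen}(\mathbf x)/\lambda$. Therefore
$$\mathcal D\cap\mathcal E^\pi_\lambda\subseteq\bigcup_{i\in[d]}\bigcup_a\ X_a\cap(U_a^{i-1}\setminus U_a^i).$$

Suppose that a chord $K$ in direction $i$ meets the set indexed by $(i,a)$. Then $K$ contains a translate of a non-degenerate $i$-th edge of a member of $\mathcal I_a$, so $|K|\ge a/d$. Closed subsegments of $K$ are sound intervals and $K$ meets $X_a$, so $|K|\le4a$. At most $\log(8d)$ powers of two lie in $[\,|K|/4,\ d|K|\,]$. By Lem. 2(1), each of them contributes a length at most $t|K|$. Integrating over the chords and summing over $i$ gives the bound $dt\log(8d)\,|\mathcal D|$.

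(c) We may assume that $t=2/\lambda<1$. For $a=2^{-k}$ with $1\le k\le\lceil\log(1/\delta)\rceil$, put
$$X_a=\{\mathbf x\in\mathcal D:\ a<\omega_{\rm gen}(\mathbf x)\le2a\}.$$
These sets cover the points of $\mathcal D$ with $\omega_{\rm gen}>\delta$. Apply Lem. 2 to the intervals $I\subseteq\mathcal D$ with $\omega(I)>a$. Then $X_a\subseteq U^0$, and $X_a\cap U^d$ is disjoint from $\mathcal E^\omega_\lambda$. By Lem. 2(1) and Fubini's theorem, $|U^0\setminus U^d|\le dt|\mathcal D|$. Summing over $k$ completes the proof. $\square$

The constructions below use the folding map $\tau(y)=|2y-1|$, as in [16]. By induction on $j\ge0$, its iterates satisfy
$$\tau^{j+1}(y)=1-2^{j+1}\operatorname{dist}(y,2^{-j}\mathbb Z)\qquad\text{for }y\in[0,1].\tag{3}$$

**Proof of Theorem 4.** (a) Here $\alpha_{\rm gen}=1$. We have $\alpha_{\rm sym}\ge1/\lambda$ exactly on the cube $[\frac1{2\lambda},1-\frac1{2\lambda}]^d$.

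(b) Put $t=1/(6\lambda)$, $w=t^{d+1}/d$ and $X=\prod_i[0,t^i]$. Call coordinate $i$ of a point $\mathbf x\in X$ *high* if $x_i>(1-t)t^i$. Obtain $\mathcal D$ from $X$ by deleting every point for which there are $j<i$ such that $i$ is high and $\operatorname{dist}(x_j,w\mathbb Z)<\epsilon$.

The set $\mathcal D$ is a finite union of closed intervals. The $\ell_\infty$-distance to it is therefore a minimum of maxima of affine functions, and $\mathcal D$ is the first class of an MLP.

Let $\mathbf x\in\mathcal D$ have a high coordinate, and let $i$ be the last one. Then $\operatorname{dist}(x_j,w\mathbb Z)\ge\epsilon$ for all $j<i$. Hence $x_i$ can vary over all of $[0,t^i]$ without leaving $\mathcal D$. It follows that $\mathcal A_{\rm gen}(\mathbf x)$ and $\pi_{\rm gen}(\mathbf x)$ are at least $t^i$.

In a symmetric certification of $\mathbf x$, edge $i$ has length at most $2t^{i+1}$. Each edge $j<i$ avoids $w\mathbb Z$, and so has length at most $w$. Each edge $j>i$ has length at most $t^j$. The perimeter, and hence the diameter, is at most $5t^{i+1}<t^i/\lambda$.

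As $\epsilon\to0$, the fraction of $\mathcal D$ with a high coordinate tends to $1-(1-t)^d>1-e^{-td}$. So a small enough $\epsilon$ works.

(c) Put
$$n=d-1,\qquad M=\left\lfloor\tfrac d2\log(1/\delta)\right\rfloor,\qquad\Delta=\frac3{nM},\qquad\epsilon=\frac{2^{-M}}{100}.$$
Write the inputs as $(\mathbf h,y)\in[0,1]^n\times[0,1]$. Let $s(\mathbf h)=\sum_ih_i$, and let $s_j=1-(M-j)\Delta$ for $j\in\mathbb Z$. Obtain $\mathcal D$ from the prism $Q=\{(\mathbf h,y):s(\mathbf h)\le1\}$ by deleting the walls
$$W_j=\{(\mathbf h,y):\ s(\mathbf h)>s_j,\ \operatorname{dist}(y,2^{-j}\mathbb Z)<\epsilon\},\qquad0\le j<M.$$
Then $\mathcal D=\{f\le0\}$, where
$$f=\max\Big\{s-1,\ \max_{0\le j<M}\min\{s-s_j,\ \epsilon-\operatorname{dist}(y,2^{-j}\mathbb Z)\}\Big\}.$$
By (3), an MLP of size $\mathsf{poly}(d,M)$ computes $f$.

*Typical points.* For a uniform point of $Q$, consider the conditions
$$s(\mathbf h)>s_0,\qquad\operatorname{dist}(y,2^{-M}\mathbb Z)\ge\epsilon,\qquad\prod_ih_i\ge(2000n)^{-n}.\tag{4}$$
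The first fails with probability $\max\{0,1-3/n\}^n\le e^{-3}<0.05$. The second fails with probability $0.02$.

For the third, let $V_n\le(2\pi e/n)^{n/2}$ be the volume of the Euclidean unit ball, where $\pi$ is now the usual constant. The substitution $h_i=z_i^2$ gives
$$\mathbb E\prod_ih_i^{-1/2}=n!\,V_n\le(2\pi e\,n)^{n/2}.$$
By Markov's inequality, the third condition fails with probability at most $(2\pi e/2000)^{n/2}<0.1$.

The points that satisfy (4) lie in $\mathcal D$. They fill more than three quarters of $Q$, and hence of $\mathcal D$. Fix such a point, and choose $0\le j<M$ with $s_j<s(\mathbf h)\le s_{j+1}$.

*General intervals.* Let $J$ be the component of $\{y':\operatorname{dist}(y',2^{-j}\mathbb Z)\ge\epsilon\}$ that contains $y$. The interval $\prod_i[0,h_i]\times J$ avoids $W_0,\dots,W_j$ by the choice of $J$. It avoids the later walls because $s\le s_{j+1}$ on it. Since $|J|\ge2^{-j-1}$, we obtain
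$$v_{\rm gen}\ge2^{-j-1}(2000n)^{-n}.$$
In particular, $g_{\rm gen}>2^{-M/d}/(2000d)\ge\sqrt\delta/(2000d)\ge\delta$.

*Symmetric intervals.* Let a symmetric certification have half-edges $e_1,\dots,e_n$ in the first $n$ coordinates. Put $Z=\sum_ie_i$ and $k=j+\lfloor Z/\Delta\rfloor$. Then $s_k<s(\mathbf h+\mathbf e)\le1$, and so $k<M$. The certification avoids $W_k$, so its last edge avoids $2^{-k}\mathbb Z$. That edge therefore has length at most $2^{-k}\le2^{1-j-Z/\Delta}$.

With $z=Z/(n\Delta)$, the inequality of arithmetic and geometric means bounds the volume by
$$(2Z/n)^n\,2^{1-j-Z/\Delta}=2^{1-j}(2\Delta)^n(z2^{-z})^n\le2^{1-j}(2\Delta)^n.$$
Comparing the two estimates gives
$$v_{\rm gen}\ge\tfrac14(M/12000)^n\,v_{\rm sym}\ge(M/48000)^n\,v_{\rm sym}.$$
It remains to take $d$-th roots and to use $M\ge\frac d4\log(1/\delta)$. $\square$

### A.3 Proofs of Section 5

We call the numbers $(m+\frac12)/N$, for $0\le m<N$, the *grid values*, and we call $m$ the index of such a value. Their open $\gamma/N$-neighborhoods are the *windows*. A speck is thus a product of windows.

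**Proof of Lemma 3.** By (3), $\tau^{b+1}(x_i)$ equals $2N$ times the distance from $x_i$ to the nearest grid value. Hence
$$f_1=2\gamma-\max_i\tau^{b+1}(x_i)$$
is positive exactly on the specks.

We extract digits in the standard way (cf. [1]). Put $y_0=x_i$ and, for $k\in[b]$,
$$a_k=\mathrm{relu}\big(4N(y_{k-1}-\tfrac12)\big)-\mathrm{relu}\big(4N(y_{k-1}-\tfrac12)-1\big),\qquad y_k=2y_{k-1}-a_k.$$
On $S_{\mathbf m}$, the coordinate $x_i$ is at distance more than $1/(4N)$ from $\frac1N\mathbb Z$. By induction on $k$, the value $y_{k-1}$ is the fractional part of $2^{k-1}x_i$ and differs from $\frac12$ by more than $1/(4N)$. So $a_k$ is the $k$-th binary digit of $m_i$.

Evaluate $\Phi$ on these values, using $\mathrm{relu}(a+a'-1)$ for conjunction and $1-a$ for negation. Call the result $f_2$. Then $f=\min\{f_1,f_2-\frac12\}$ is positive exactly on the specks accepted by $\Phi$. $\square$

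**Proof of Theorem 5.** Choose $\gamma$ and $N$, each with $O(d+\log\lambda)$ bits, such that $d(2\gamma+2\lambda/N)\le2^{-d}$. For a key $\mathbf k\in\{0,\dots,\lambda-1\}^d$, let $\kappa_{\mathbf k}$ be the classifier of Lem. 3 for the circuit
$$\Phi_{\mathbf k}(\mathbf m)=1\iff m_i\equiv k_i\pmod\lambda\ \text{ for some }i\in[d].$$
For a uniform key, each fixed speck belongs to the first class with probability $p=(1-1/\lambda)^d\ge2^{-d}$.

*Good certifications meet a speck.* Call $\mathbf x$ *regular* if each of its coordinates lies in $[\lambda/N,1-\lambda/N]$ and outside all windows. The other inputs have volume at most $2^{-d}\le p$.

Let $\mathbf x$ be regular. Each $x_i$ lies in the closed gap between two consecutive windows whose indices are congruent to $k_i$. The product of these gaps avoids the second class. Hence $\kappa_{\mathbf k}(\mathbf x)=1$ and $\alpha_{\rm gen}(\mathbf x)\ge(\lambda-2\gamma)/N$.

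Every edge of a $\lambda$-optimal certification is therefore longer than $(1-2\gamma)/N$. Such an edge meets a window, so the certification meets a speck.

*The oracles.* If an interval $I$ meets a speck, let $S(I)$ be the first such speck in a fixed order. The soundness oracle for the first class answers as follows.

- If $I$ meets no speck, it reports that $I$ is sound.
- If $S(I)$ is in the second class, it returns a point of $I\cap S(I)$ that depends only on $I$.
- Otherwise, it gives any correct answer.

The completeness oracle reports that $\mathbb F$ is complete. For $I\ne\mathbb F$, it returns the first vertex of $\mathbb F$ outside $I$. This answer is correct for every key, because the vertices of $\mathbb F$ lie in no speck.

*The coupling.* Fix a regular $\mathbf x$ and the random bits of the algorithm. Run the algorithm on the classifier in which *all* specks belong to the second class. This run produces at most $q$ queries and one output, none of which depends on $\mathbf k$. These intervals determine at most $q+1$ specks $S(I)$.

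With probability at least $1-(q+1)p$ over $\mathbf k$, all these specks are in the second class of $\kappa_{\mathbf k}$. In that case the run on $\kappa_{\mathbf k}$ is identical. Its output either meets no speck or meets the second class, so it is not a $\lambda$-optimal certification of $\mathbf x$.

Including the irregular inputs, the success probability averaged over $\mathbf k$ is at most $(q+2)p$. Some key attains at most this average. $\square$

**Proof of Theorem 6.** We decide the $\Sigma_2^p$-complete problem of evaluating a sentence
$$\exists\mathbf a\in\{0,1\}^n\ \forall\mathbf w\in\{0,1\}^n:\ \varphi(\mathbf a,\mathbf w).$$
After adding dummy variables, we may assume that $n$ is large and that $\varphi$ has size at most $n$. Let $N$ be the least power of two with $N^\varepsilon\ge12n^2$. Put $\gamma=1/4$ and $d=2Nn^2+n$. Then $N\le d\le3Nn^2$, and so $d^{1-\varepsilon}\le N/4$.

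Split the coordinates into $n$ groups of size $2Nn$ and $n$ single coordinates. For an index vector $\mathbf m$, let $a_j(\mathbf m)$ be the parity of the leading binary digits in group $j$. Let $w_j(\mathbf m)$ be the last binary digit of the $j$-th single coordinate. Apply Lem. 3 to
$$\Phi(\mathbf m)=\neg\varphi(\mathbf a(\mathbf m),\mathbf w(\mathbf m)).$$
The resulting MLP has size $\mathsf{poly}(n)$.

*False sentences.* Suppose that $\alpha(I)\ge2/N$. Then every edge of $I$ contains two consecutive grid values. Choose such grid values in the groups arbitrarily, which fixes some $\mathbf a$. Choose them in the single coordinates so that they encode a $\mathbf w$ with $\neg\varphi(\mathbf a,\mathbf w)$. This gives a point of $I$ in the second class. The interval also contains points outside all specks, so it is not sound.

*True sentences.* Let $\mathbf a^*$ be a witness, and put
$$J_0=\left[0,\ \tfrac12+\tfrac1{4N}\right],\qquad J_1=\left[\tfrac12-\tfrac1{4N},\ 1\right].$$
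The segment $J_e$ meets only windows whose index has leading digit $e$. The overlap $J_0\cap J_1$ has length $1/(2N)$. So, with probability at least $1-ne^{-n}$, every group contains a coordinate of $\mathbf x$ that lies in the overlap.

For such an $\mathbf x$, we can choose bits $e_i$ with $x_i\in J_{e_i}$ whose parity in each group $j$ equals $a^*_j$. The interval $\prod_iJ_{e_i}\times[0,1]^n$ then meets only specks with $\mathbf a(\mathbf m)=\mathbf a^*$. All of these are in the first class. Hence $\alpha_{\rm gen}(\mathbf x)>1/2$, and every $d^{1-\varepsilon}$-optimal certification of $\mathbf x$ has $\alpha>2/N$.

*The decision procedure.* Run the algorithm on a uniform $\mathbf x$, generating its digits on demand. Accept if the output has $\alpha\ge2/N$ and is sound. The NP oracle decides soundness [6, 13].

A false sentence is never accepted. A true sentence is accepted with probability at least $1/\mathsf{poly}(n)-ne^{-n}$, which polynomially many repetitions raise to $1/2$. Thus $\Sigma_2^p=\mathbf{RP}^{\mathbf{NP}}\subseteq\mathbf P^{\mathbf{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [5], relativized to an NP oracle, then collapses the polynomial hierarchy to $\Sigma_3^p$. $\square$
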